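# The Cost of Learning How Nudges Decay: Tight Regret Bounds at Low Noise

Claude

*Autonomous unpublished manuscript*

Kalvit and Singhvi model repeated nudging as a bandit problem with $K$ types of arms. An arm's reward decays with age over a life of $M$ rounds, and new arms can be generated at a cost. Apart from one regeneration cost, their regret bounds for unknown decay are proportional to the noise level $\sigma$. We determine the regret that remains when the noise vanishes, for mean rewards in $[0,1]$ and horizons $T\ge K\ge2$. Let $N=\min(M,T/K)$. The noise-free minimax regret is $\Theta(K\log^*\min(K,N))$, where $\log^*$ is the iterated logarithm. For policies that never return to an abandoned arm, it is $(\frac12+o(1))(K-1)\ln N/\ln\ln N$ as $N\to\infty$. For policies that also fix each episode's length in advance, as those of Kalvit and Singhvi do, it is $\Theta(K\min(\sqrt M,(T/K)^{1/3}))$. The lower bounds hold for randomized policies at every noise level. With noise, each order is attainable up to an additional $\tilde{\mathcal O}(\sigma\sqrt{KMT})$.

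*Key words:* repeated nudging, decaying rewards, minimax regret, recall, iterated logarithm

## 1. Introduction

A platform that nudges its users repeatedly faces two kinds of uncertainty. Responses are noisy, and the platform cannot see how a nudge will perform at an age it has not yet reached. Averaging over a large audience reduces the first kind. The second can be resolved only by designing a nudge, waiting, and sending it again.

Kalvit and Singhvi (henceforth KS) introduced a model with both features. Under full information, they show that regenerating a single nudge type at fixed intervals is optimal up to one regeneration cost. For unknown decay, they give a regret lower bound of $\Omega(\sigma\sqrt{KT})$ and an upper bound of $\max_\kappa c_\kappa+\tilde{\mathcal O}(\sigma\sqrt{KMT})$, where $c_\kappa$ is the cost of a new nudge of type $\kappa$ (their Theorems 3 and 5).

Neither bound measures the second kind of uncertainty. The proof of the upper bound needs the default estimate of an unsampled reward, which is zero, to lie within its confidence radius. It thus implicitly assumes that mean rewards are $\tilde{\mathcal O}(\sigma)$. For smaller noise, a term that does not vanish with $\sigma$ must be added.

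One might expect this term to be of order $K$, as it is in ordinary and rotting bandits. We show that no policy achieves this uniformly, and we find the correct term.

### 1.1. Contributions

Let mean rewards lie in $[0,1]$, let $T\ge K\ge2$, and write $N=\min(M,T/K)$.

| Policies | Minimax regret at $\sigma=0$ |
|---|---|
| All | $\Theta(K\log^*\min(K,N))$ |
| No recall of abandoned arms | $(\frac12+o(1))(K-1)\ln N/\ln\ln N$, as $N\to\infty$ |
| Episodes of pre-committed length | $\Theta(K\min(\sqrt M,(T/K)^{1/3}))$ |

- *A superlinear lower bound for every policy:* Arms age while others are being pulled, so a policy cannot watch all types through all ages at once. We show that this forces about $\log^*\min(K,N)$ generations of new arms (Theorem 1).
- *The price of giving up recall:* Under full information, recall is useless (KS, Lemma 1). In noise-free learning, it is necessary for a regret bound independent of $M$ and $T$. We find the regret without it, including the leading constant (Theorem 2).
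- *A barrier for episodic algorithms:* The algorithms of KS choose an episode's length before it starts. When $T\ge KM^{3/2}$, every such algorithm has worst-case regret $\Omega(K\sqrt M)$, whatever its estimators (Theorem 3).
- *Matching policies:* Deterministic policies attain all three bounds when $\sigma=0$ (Theorem 4). With noise, the same orders are attainable up to an additional $\tilde{\mathcal O}(\sigma\sqrt{KMT})$ (Theorem 5). We do not claim that this noise term is optimal.

## 2. Literature Review

*Bandits with decaying rewards:* The closest noise-free result is that of Heidari et al. (2016). When $K$ arms decay with use, pulling the arm with the largest last reward has regret of order $K$, which is optimal. We reuse this greedy rule. Levine et al. (2017) and Seznec et al. (2019, 2020) treat noisy rewards, and the last paper also covers decay in calendar time. Arms cannot be regenerated in these models. Cayci et al. (2020) learn when to restart tasks of random duration, and Ganesaraman and Kulkarni (2026) learn replacement intervals. Both study statistical error. For the nudging model, we know of no earlier lower bound beyond that of KS and the elementary $\Omega(K)$.

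*Restricted adaptivity and search:* Farias and Madan (2011) bound the price of never recalling an arm in a class of Bayesian bandit problems. Kleinberg and Leighton (2003) prove a $\Theta(\log\log T)$ regret law for noise-free pricing. Agarwal et al. (2017) show that about $\log^*K$ rounds of adaptivity are needed for sample-optimal best-arm identification. Our stages grow like a tower, as theirs do, but here adaptivity is unrestricted and $\log^*$ appears in the regret itself. Our no-recall analysis resembles contract scheduling and ray search (Bernstein et al. 2003). The square root for committed episodes is the tradeoff in the classical two-egg puzzle. Discarding an arm when its reward falls below the optimal average is the marginal value theorem of Charnov (1976).

**Outline of the Paper**

§3 states the model. §4 presents the lower bounds and §5 the matching policies. Proofs are in the appendices.

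## 3. Model and Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. We let $\log^*x$ be the least $n\ge1$ such that $n$ applications of $\log_2$ take $x$ to at most $1$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute. Each $o(1)$ tends to zero as $N\to\infty$, uniformly in the other parameters.

We use the model of KS, with ages counted from $1$ and mean rewards at most $1$. In each of $T$ rounds, the decision maker pulls either an existing arm or a new arm of a chosen type $\kappa\in[K]$. An arm created in round $t_0$ has age $t-t_0+1$ in round $t$, whether or not it was pulled in between. It cannot be pulled beyond age $M$.

A pull at age $j$ has mean *gross* reward $f_\kappa(j)$, which is $\mu_\kappa g_\kappa(j-1)$ in the notation of KS. The *net* reward subtracts $c_\kappa$ when $j=1$. An instance satisfies
$$1\ge f_\kappa(1)\ge\dots\ge f_\kappa(M)\ge0,\qquad 0\le c_\kappa\le f_\kappa(1).$$
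Rewards are observed with independent $\sigma$-sub-Gaussian noise. A policy may be randomized. It knows $K,M,T,\sigma$ and the costs, but not the profiles $f_\kappa$. Throughout, $T\ge K\ge2$ and $N=\min(M,T/K)$.

**Definition 1 (Policy Classes)** *The class $\Pi$ contains all non-anticipating policies. A policy is in $\Pi_{\rm nr}$ (no recall) if it pulls each arm only in consecutive rounds, called an episode. It is in $\Pi_{\rm com}$ (committed) if it also chooses each episode's length when the episode begins.*

The no-recall definition of KS additionally forbids returning to a type. We omit that condition, since their learning algorithms do return to types. Our lower bound also covers their smaller class.

The regret $\mathfrak R(T)$ is the full-information optimum $\mathtt{OPT}_T$ minus the sum of the mean net rewards collected. For a class $\mathcal P$, the minimax regret is
$$\mathcal R_\sigma(\mathcal P)=\inf_{\pi\in\mathcal P}\ \sup\ \mathbb E_\pi[\mathfrak R(T)],$$
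where the supremum is over instances and $\sigma$-sub-Gaussian noise laws. Define
$$\bar\mu_{\kappa,m}=\frac{\sum_{j\le m}f_\kappa(j)-c_\kappa}{m},\qquad \lambda_a=\max_{\kappa,\ m\le a}\bar\mu_{\kappa,m},\qquad \lambda^*=\lambda_M=\bar\mu_{\kappa^*,m^*}\in[0,1].$$
The *loss* of a pull is $\lambda^*$ minus its mean net reward. We write $\mathcal L(t)$ for the total loss of the first $t$ rounds.

**Lemma 1 (Structure of Optimal Cycles)** *For every type $\kappa$ and every $a\in[M]$:*

*(a) $\sum_j(f_\kappa(j)-\lambda^*)^+\le c_\kappa$. Hence the total loss of each arm is nonnegative at all times.*

*(b) $f_{\kappa^*}(j)\ge\lambda^*$ for $j\le m^*$, and $\lambda^*\le\lambda_a+1/a$.*

*(c) $\bar\mu_{\kappa,m}\le\max(\bar\mu_{\kappa,a},f_\kappa(a))$ for $m\ge a$.*

Part (a) gives $\mathtt{OPT}_T\le\lambda^*T$. By (b), repeating the cycle $(\kappa^*,m^*)$ loses at most $1$. As in Theorem 1 of KS, it follows that
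$$\mathfrak R(T)\le\mathcal L(T)\le\mathfrak R(T)+1.\tag{1}$$

## 4. Fundamental Limits That Persist Without Noise

The bounds in this section hold for every $\sigma\ge0$, even if the noise is required to be Gaussian with variance $\sigma^2$.

### 4.1. Unrestricted Policies

**Theorem 1 (Lower Bound for All Policies)**
$$\mathcal R_\sigma(\Pi)=\Omega\big(K\log^*\min(K,N)\big).$$

The proof (§B.2) uses an instance in which all types share one decay profile. If the decay of one type paused over a suitable window of ages, that type would be strictly best. A good policy must therefore inspect each type in each window before a deadline.

Arms created before one deadline pass through the following windows too quickly for most of these inspections to take place. The policy must create $\Omega(K)$ further arms, each at a constant loss. The argument then repeats on a scale that is larger by a few exponentiations.

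### 4.2. Policies Without Recall

**Theorem 2 (Lower Bound Without Recall)**
$$\mathcal R_\sigma(\Pi_{\rm nr})\ge\Big(\frac12-o(1)\Big)(K-1)\frac{\ln N}{\ln\ln N}.$$

Without recall, inspecting age $j$ takes $j$ consecutive rounds. Under a harmonic decay profile, the deadlines force about $K-1$ new arms whenever time grows by a factor of about $\ln^2N$ (§B.3).

### 4.3. Committed Policies

**Theorem 3 (Lower Bound for Committed Episodes)**
$$\mathcal R_\sigma(\Pi_{\rm com})=\Omega\big(K\min(\sqrt M,(T/K)^{1/3})\big).$$

Here each type's reward falls to zero at an unknown age. A committed policy must either approach that age through many episodes or risk overshooting it (§B.4).

## 5. Optimism-based Policies That Attain the Limits

Set $\varepsilon=\sigma\sqrt{2\ln(4KMT^2)}$. Let $n_\kappa(i)$ and $\hat f_\kappa(i)$ be the number and the mean of the gross rewards observed so far from type $\kappa$ at age $i$. The *envelope* is
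$$U_\kappa(j)=\min\Big(1,\ \min_{i\le j:\ n_\kappa(i)\ge1}\big(\hat f_\kappa(i)+\varepsilon/\sqrt{n_\kappa(i)}\big)\Big).$$
When $\sigma=0$, it is the largest profile consistent with the data. The optimistic index with cap $a$ is
$$v(a)=\max_{\kappa,\ m\le a}\frac{\sum_{j\le m}U_\kappa(j)-c_\kappa}{m}.\tag{2}$$

### 5.1. Learning With Committed Episodes

**Algorithm 1** Optimism with Bounded Steps

- **Initialize:** $\Delta=\lceil\min(\sqrt M,(T/K)^{1/3})\rceil$.
- **Repeat:** Let $(\kappa,m)$ attain $v(M)$. Let $b_\kappa$ be the greatest age of type $\kappa$ sampled so far, or $0$ if there is none. Pull a new arm of type $\kappa$ for $\min(m,b_\kappa+\Delta)$ rounds.

**Dynamics.** This is the DRAGON algorithm of KS with a monotone envelope and a limit on how far an episode may extend into unseen ages.

### 5.2. Learning Without Recall

Assume $\sigma=0$. Let $u_\kappa$ be the smallest gross reward seen from type $\kappa$, initially $1$. Let $\ell$ be the largest $\bar\mu_{\kappa,m}$ whose $m$ rewards have all been seen, initially $-\infty$. Both are updated after every pull. A type is *open* if $u_\kappa>\ell$ and it has not been pulled at age $M$. Otherwise it is *closed*.

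**Algorithm 2** Optimism with a Shortfall Budget

- **Initialize:** $s=2+\ln N/(\ln\ln(N+15))^2$.
- **While** some type is open:
  1. Select the open type $\kappa$ with the largest $u_\kappa$. Fix $w$ as the maximum of $\ell$ and the values $u_{\kappa'}$ of the other open types.
  2. Pull a new arm of type $\kappa$ until the type closes or the arm's age $m$ satisfies $\sum_{j\le m}(w-f_\kappa(j))^+\ge s$.
- **Then** repeat a cycle that attains $\ell$.

**Dynamics.** The policy keeps an arm well after it has fallen behind its best rival. The shortfall becomes an actual loss only in the last exploratory episode of each type, so the budget can be large.

### 5.3. Learning With Recall

Again assume $\sigma=0$. The policy has two subroutines.

$\mathtt{Cycle}(a)$ takes $(\kappa,m)$ attaining $v=v(a)$. It pulls a new arm of type $\kappa$ for $m$ rounds, stopping early after any gross reward below $v$.

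$\mathtt{Scout}(n,\ell)$ inspects every type at the ages $1,2,4,\dots,2^{n-1}$ that do not exceed $M$. It first builds a timetable. For $\kappa=1,\dots,K$, it takes the least offset $o_\kappa\ge0$ for which the slots $o_\kappa+2^i$, $0\le i<n$, are all still free, and reserves them. The *scout* of type $\kappa$ is an arm created in slot $o_\kappa+1$. It is *active* until it shows a gross reward below $\ell$ or completes its last inspection.

The slots are processed in order. If a slot calls for a creation, or for an inspection of an active scout, that pull is made. Otherwise any active scout is pulled. If none is active, the slot is skipped and no round elapses.

**Algorithm 3** Optimism with Scouts

- **Initialize:** $n=8$, $\ell=0$, $n^*=\max(8,\lceil\log_2(8K)\rceil)$.
- **Repeat the following stage:**
  1. Set $A=\min(2^n,M)$ and run $\mathtt{Scout}(n,\ell)$.
  2. If $A=M$, repeat $\mathtt{Cycle}(M)$ forever. Otherwise, if $n=n^*$, enter the final phase.
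  3. Repeat $\mathtt{Cycle}(A)$ until these cycles total at least $KA$ rounds. Set $\ell$ to their average net reward per round, and set $n\leftarrow\min(2^{n/2},n^*)$.
- **Final phase:** Create one new scout of each type, in the order $1,\dots,K$. Let $t$ count the rounds elapsed in this phase, and let $a=\min(t,M)$. Let $j_\kappa=t+2-\kappa$ be the age of scout $\kappa$ in the next round. Starting with $t_{\rm next}=4K$, repeatedly take the first applicable action:
  - *Sweep.* If $t\ge t_{\rm next}$, set $t_{\rm next}=2t$ and let $\ell$ be the phase's average net reward so far. For $\kappa=1,\dots,K$ in turn, pull scout $\kappa$ if $j_\kappa\le M$ and $U_\kappa(j_\kappa)\ge\ell$.
  - *Recall.* If some scout has $j_\kappa\le M$ and $U_\kappa(j_\kappa)>v(a)$, pull the one with the largest such value.
  - *Regenerate.* Run $\mathtt{Cycle}(a)$.

**Dynamics.** By Cauchy condensation, the dyadic ages determine the sum in Lemma 1(a) within a factor of two. This is enough for optimism to lose only a constant per type. Each stage sharpens the estimate $\ell$ of $\lambda^*$, which makes exponentially more inspections affordable in the next. Beyond ages of order $K$, one generation of scouts suffices.

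### 5.4. Regret Guarantees

**Theorem 4 (Matching Upper Bounds)** *Let $\sigma=0$. On every instance and for every $t\le T$, the loss $\mathcal L(t)$ is at most*

*(i) $\mathcal O(K\min(\sqrt M,(T/K)^{1/3}))$ under Algorithm 1;*

*(ii) $(\frac12+o(1))(K-1)\ln N/\ln\ln N$ under Algorithm 2, and also $\mathcal O(K(1+\ln N))$ for all $N$;*

*(iii) $\mathcal O(K\log^*\min(K,N))$ under Algorithm 3.*

The proofs are in §C, §D and §E. Together with (1) and Theorems 1–3, they establish the table in §1.1.

**Remark 1 (The Role of Calendar Ageing)** KS also mention a variant in which an arm ages only when pulled. There, one can keep a single arm per type, always pull the open type with the largest $u_\kappa$, and repeat the best cycle once all types close. As in §D, each type shows a reward below $\lambda^*$ at most once, so the noise-free loss is at most $2K+1$. The iterated logarithm is thus caused by ageing between pulls.

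**Theorem 5 (Noisy Rewards)** *For each $\mathcal P\in\{\Pi,\Pi_{\rm nr},\Pi_{\rm com}\}$ and each $\sigma\ge0$,*
$$\mathcal R_0(\mathcal P)\le\mathcal R_\sigma(\mathcal P)=\mathcal O\Big(\mathcal R_0(\mathcal P)+\sigma\sqrt{KMT\ln(KMT)}\Big).$$

The proof is in §F. In particular, the three minimax orders remain exact whenever $\sigma^2\le K/(MT\ln(KMT))$.

## 6. Concluding Remarks

Under full information, the three policy classes achieve the same reward up to one regeneration cost. With unknown decay and no noise, their regrets per type grow like an iterated logarithm, nearly a logarithm, and a power. Most of the gain comes from allowing an episode to stop early. Resending old nudges then removes the remaining growth in $M$ and $T$.

Our bounds need not match at larger noise levels. We leave open the exact rate at the transition where the noise-free term and $\sigma\sqrt{KT}$ are comparable.

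## References

Agarwal, A., S. Agarwal, S. Assadi, S. Khanna. 2017. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.

Bernstein, D. S., L. Finkelstein, S. Zilberstein. 2003. Contract algorithms and robots on rays: Unifying two scheduling problems. *IJCAI*.

Cayci, S., A. Eryilmaz, R. Srikant. 2020. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081.

Charnov, E. L. 1976. Optimal foraging, the marginal value theorem. *Theoretical Population Biology* **9**(2) 129–136.

Farias, V. F., R. Madan. 2011. The irrevocable multiarmed bandit problem. *Operations Research* **59**(2) 383–399.

Ganesaraman, A., V. Kulkarni. 2026. Data driven block replacement scheduling. arXiv:2607.15229.

Heidari, H., M. Kearns, A. Roth. 2016. Tight policy regret bounds for improving and decaying bandits. *IJCAI*.

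Kalvit, A., D. Singhvi. Online learning for repeated nudging. Working paper.

Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Levine, N., K. Crammer, S. Mannor. 2017. Rotting bandits. *NeurIPS*.

Seznec, J., A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. 2019. Rotting bandits are no harder than stochastic ones. *AISTATS*.

Seznec, J., P. Ménard, A. Lazaric, M. Valko. 2020. A single algorithm for both restless and rested rotting bandits. *AISTATS*.

## A. Proof of Lemma 1

(a) The ages with $f_\kappa(j)>\lambda^*$, if any, form an initial segment $[m]$. The inequality then restates $\bar\mu_{\kappa,m}\le\lambda^*$. An arm pays $c_\kappa$ at its first pull and is pulled at most once at each age, so its loss is nonnegative.

(b) If $m^*=1$, then $f_{\kappa^*}(1)\ge\lambda^*$ because costs are nonnegative. If $m^*>1$ and $f_{\kappa^*}(m^*)<\lambda^*$, dropping the last round would raise the average. Monotonicity gives the first claim. The second is trivial for $a\ge m^*$. For $a<m^*$, the first claim gives $\bar\mu_{\kappa^*,a}\ge\lambda^*-1/a$.

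(c) The value $\bar\mu_{\kappa,m}$ is a weighted average of $\bar\mu_{\kappa,a}$ and of numbers at most $f_\kappa(a)$. □

The argument for (b) also applies to the envelope. If $(\kappa,m)$ attains (2), then
$$U_\kappa(j)\ge v(a)\quad\text{for all }j\le m.\tag{3}$$

## B. Lower Bounds

We compare instances by fixing the noise sequence and the policy's internal randomness. Executions on two instances with equal costs then agree until a pull is made whose mean differs between them.

### B.1. Deadlines and Creation Costs

We first record the elementary bound
$$\mathcal R_\sigma(\Pi)\ge(K-1)/2\ge K/4.\tag{4}$$
Run the policy with all rewards and costs zero. Order the types by first pull, with unpulled types last. If the profile of the $i$-th type is changed to the constant $1$, the regret is at least $i-1$. Averaging over a uniformly chosen type proves (4).

Now let $h:[M]\to[0,1)$ be non-increasing with $\sum_jh(j)\le\eta\le1/2$, and put $\beta=1-h(1)$. The *base instance* has $c_\kappa=1$ and $f_\kappa=\beta+h$ for every $\kappa$.

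A *window* is a set of ages $I=(a,a']$ with $1\le a<a'\le M$ and $a'h(a)\ge2$. Let $\tau_{\kappa,I}$ be the first round in which type $\kappa$ is pulled at an age in $I$, or $T+1$ if there is none.

**Lemma 2** *Suppose a policy satisfies $\mathbb E\mathcal L(T)\le R$ on every instance. Then, on the base instance:*

*(i) $\mathbb E[\tau_{\kappa,I}-1]\le2(R+1)/h(a)$ for every type $\kappa$ and window $I=(a,a']$.*

*(ii) If $Z$ counts the arms created by round $D$, where $D\le KN$, then $(1-\eta)\mathbb EZ\le R+K+1$.*

*Proof.* (i) Raise $f_\kappa$ to $\beta+h(a)$ on $I$. This gives a valid instance and does not change $\tau=\tau_{\kappa,I}$. In the modified instance,
$$\lambda^*\ge\bar\mu_{\kappa,a'}\ge\beta+h(a)-1/a'\ge\beta+h(a)/2.$$
By Lemma 1(a), we may ignore arms created in round $\tau$ or later. Consider the pulls of the other arms, leaving creation costs aside.

An unmodified pull at age $j$ loses at least $h(a)/2-h(j)$. The first $\tau-1$ pulls are of this kind. The terms $h(j)$ of any one arm sum to less than its creation cost.

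A modified pull loses at least $-1/a'$. These pulls occur in rounds $\tau,\dots,\tau+a'-1$, so there are at most $a'$ of them. Thus $\mathcal L(T)\ge(\tau-1)h(a)/2-1$ on the modified instance. Taking expectations proves (i).

(ii) On the base instance, $\lambda^*\ge\beta-1/M$. Apart from creation costs, a pull at age $j$ therefore loses at least $-1/M-h(j)$. The $Z$ arms are pulled only in the first $D+M\le(K+1)M$ rounds, and all other arms have nonnegative loss. Hence $\mathcal L(T)\ge(1-\eta)Z-(K+1)$. □

### B.2. Proof of Theorem 1

Fix a policy, let $R$ be its worst-case expected loss, and put $Q=\lceil(R+1)/K\rceil$. Take $h(j)=1/(4j^2)$ and $\eta=1/2$. Define
$$a_i=8^{2^i-1},\qquad I_i=(a_{i-1},a_i],\qquad D_i=2QKa_i.$$
Then $a_i=8a_{i-1}^2=2/h(a_{i-1})$. Whenever $i\ge1$ and $D_i\le KN$, the set $I_i$ is a window and $D_i\le T$. Lemma 2(i) and Markov's inequality then give
$$\mathbb P(\tau_{\kappa,I_i}\le D_i)\ge1/2.\tag{5}$$

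Set $i_0=0$, $x_r=a_{i_r}$ and $i_{r+1}=i_r+12Qx_r$. With $n=8Q+9$, we claim that
$$\min(K,N)<2Qx_n.\tag{6}$$
Suppose not. Then $x_n\le K$ and $D_{i_n}\le KN$.

Fix $r<n$, and consider the $W=12Qx_r$ windows with $i_r<i\le i_{r+1}$. Call a pair $(\kappa,i)$ *inspected* if $\tau_{\kappa,I_i}\le D_{i_{r+1}}$, and credit it to the arm pulled in round $\tau_{\kappa,I_i}$. By (5), at least $KW/2$ pairs are inspected in expectation.

Distinct pairs are inspected in distinct rounds. An arm created by round $D_{i_r}$ has left all these windows by round $D_{i_r}+x_{r+1}$. Such arms therefore receive at most
$$D_{i_r}+x_{r+1}\le2QKx_r+K\le KW/4$$
credits in total. The other credits go to arms created in $(D_{i_r},D_{i_{r+1}}]$, and each arm receives at most $W$. So at least $K/4$ arms are created in that interval in expectation.

Summing over $r$ and applying Lemma 2(ii) gives $nK/8\le(Q+1)K$. This contradicts the choice of $n$ and proves (6).

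Let $y_r=13Qx_r$. Since $i_r\le x_r$, we have $i_{r+1}\le y_r$. Hence
$$y_{r+1}\le y_r\,8^{2^{y_r}}\le2^{2^{2^{y_r}}}.$$
By (6), $\log^*\min(K,N)\le\log^*(13Q)+3n=\mathcal O(Q)$. Finally, (1) and (4) show that $KQ$ is at most a constant times the policy's worst-case regret. □

### B.3. Proof of Theorem 2

Let $N$ be large, and let $R$ be the worst-case expected loss of a no-recall policy. We may assume $R+1\le K\ln N$. Set
$$\delta=\frac1{\ln\ln N},\qquad\theta=\frac{\delta}{1+\ln N},\qquad\rho=\Big\lceil\frac{2\ln N}{\theta\delta^2}\Big\rceil,\qquad n=\Big\lfloor\frac{\ln N}{\ln\rho}\Big\rfloor-1.$$
Then $\ln\rho=(2+o(1))\ln\ln N$. Take $h(j)=\theta/j$ for $j\le N$ and $h(j)=0$ otherwise, so that $\eta=\delta$ is admissible.

For $0\le i\le n$, the set $I_i=(\rho^i,\rho^{i+1}]$ is a window. Lemma 2(i) gives $\mathbb E[\tau_{\kappa,I_i}-1]\le\delta^2K\rho^{i+1}$. Put $D_i=\lceil\delta K\rho^{i+1}\rceil\le KN$. Markov's inequality gives $\mathbb P(\tau_{\kappa,I_i}\le D_i)\ge1-\delta$.

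Fix $i\in[n]$. In expectation, at least $(1-\delta)K$ arms created by round $D_i$ are pulled at an age above $\rho^i$. Without recall, each occupies more than $\rho^i$ consecutive rounds. The number of them created by round $D_{i-1}$ is therefore at most
$$1+(D_{i-1}-1)/\rho^i\le1+\delta K.$$
So the expected number of arms created in $(D_{i-1},D_i]$ is at least $K-1-2\delta K\ge(1-4\delta)(K-1)$. Lemma 2(ii) yields
$$R\ge(1-\delta)(1-4\delta)(K-1)n-K-1.$$
The theorem follows from (1). □

### B.4. Proof of Theorem 3

Let $d=\lfloor\min(\sqrt{M/32},(T/(16K))^{1/3})\rfloor$. By (1) and (4), it suffices to prove an expected loss of at least $Kd/20$ when $d\ge1$. Put $H=16d^2$, so that $2H\le M$ and $KdH\le T$.

Draw $X_1,\dots,X_K$ independently and uniformly from $[H]$. The *reference instance* has unit costs and $f_\kappa(j)=\mathbb 1\{j\le X_\kappa\}$. The instance $\nu_\kappa$ replaces $X_\kappa$ by $2H$, and has $\lambda^*=1-1/(2H)$.

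In the reference execution, type $\kappa$ is *exposed* by its first episode with planned length above $X_\kappa$. The execution on $\nu_\kappa$ is identical until that episode begins. Measured against $1-1/(2H)$, a reference episode of type $\kappa$ and realized length $m$ loses
$$1-\frac m{2H}+(m-X_\kappa)^+\ \ge\ \frac{1+(m-X_\kappa)^+}{2}\ \ge\ \frac m{2H}.\tag{7}$$

Call $\kappa$ *cheap* if it is exposed by one of its first $d$ episodes, with planned length at most $X_\kappa+d$. Condition on all randomness except $X_\kappa$. Up to and including exposure, the planned lengths for type $\kappa$ follow a fixed sequence, namely the one produced on $\nu_\kappa$. At most $d^2$ values of $X_\kappa$ thus make the type cheap, which has probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ the number $k$ of types that are not cheap is at least $3K/4$. In that case $k\ge2$.

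Order these $k$ types by exposure time, with unexposed types last, and let $\kappa$ be the $i$-th. If $\kappa$ is exposed, each of the preceding $i-1$ types has already lost at least $d/2$, by (7). If it is never exposed, the loss on $\nu_\kappa$ is at least $T/(2H)\ge Kd/2$. Every episode has nonnegative loss, so in both cases the loss on $\nu_\kappa$ is at least $(i-1)d/2$.

Averaging over a uniform $\kappa\in[K]$, and using $\binom k2\ge k^2/4$, gives an expected loss of at least
$$\frac34\cdot\frac d{2K}\cdot\frac{9K^2}{64}\ge\frac{Kd}{20}.\qquad\square$$

## C. Regret Analysis of Algorithm 1

We allow any $\sigma\ge0$. The *clean event* has two requirements. Every noise term has absolute value at most $\varepsilon$. For every type, age and $n\le T$, the mean of the first $n$ noise terms collected there, if that many are collected, has absolute value at most $\varepsilon/\sqrt n$.

By the sub-Gaussian tail bound and a union bound, this event fails with probability at most $1/T$. It always holds when $\sigma=0$. On the clean event, $U_\kappa\ge f_\kappa$, so $v(M)\ge\lambda^*$.

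An episode that runs for the full optimistic length $m$ loses at most the sum of $U_\kappa(j)-f_\kappa(j)$ over its pulls, with $U$ evaluated at the episode's start. By (3), an episode that is shortened or unfinished loses at most $1$ more.

At a previously sampled age, $U_\kappa(j)-f_\kappa(j)\le2\varepsilon/\sqrt{n_\kappa(j)}$. By Cauchy–Schwarz, these terms total at most $4\varepsilon\sqrt{KMT}$.

At a new age $j\le b_\kappa+\Delta$, we have $U_\kappa(j)\le f_\kappa(j-\Delta)+2\varepsilon$, where $f_\kappa(i)=1$ for $i\le0$. The differences $f_\kappa(j-\Delta)-f_\kappa(j)$ sum to at most $\Delta$ per type. There are at most $\min(KM,T)\le\sqrt{KMT}$ such pulls.

Suppose type $\kappa$ completes $q_\kappa$ shortened episodes. Each increases $b_\kappa$ by $\Delta$, so the $i$-th lasts at least $i\Delta$ rounds. Hence $q_\kappa\le M/\Delta$ and $\sum_\kappa\Delta q_\kappa^2/2\le T$. Altogether,
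$$\mathcal L(t)\le K\Delta+\min\Big(\frac{KM}\Delta,\sqrt{\frac{2KT}\Delta}\Big)+1+6\varepsilon\sqrt{KMT}.\tag{8}$$
The choice of $\Delta$ proves Theorem 4(i). □

## D. Regret Analysis of Algorithm 2

**Loss per episode.** We always have $\ell\le\lambda^*$. By Lemma 1(c), $\max_m\bar\mu_{\kappa,m}$ is at most $\ell$ for a closed type and at most $u_\kappa$ for an open type. Consequently, the selected type has $u_\kappa\ge\lambda^*$. Once all types close, $\ell=\lambda^*$ and the remaining loss is at most $1$.

Consider the episodes of the while loop begun by round $t$. One that is not the last of its type sees only gross rewards at least $\lambda^*$, so it loses at most $1$.

The last episode of a type loses at most $s+2$. If $w\ge\lambda^*$, this follows from the shortfall rule. If $w<\lambda^*$, the selected type is optimal. By Lemma 1(b), we then have $\ell=\lambda^*$ before any reward below $\lambda^*$ appears, and the first such reward closes the type.

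**Number of episodes.** Take an episode that is not the last of its type, and let $m$ be its length. Put $z=f_\kappa(m)-\lambda^*$ and $\gamma=w-\lambda^*$. The episode ends by the shortfall rule, so
$$0\le z<\gamma,\qquad m\gamma\ge s,\qquad mz\le1,\tag{9}$$
where the last inequality is Lemma 1(a). Also, $\gamma$ is at most the value of $z$ in every earlier episode of this type, because $w\le u_\kappa$ at selection.

Call the episode *regular* if $z\ge1/N$, and *irregular* otherwise. After a type's first irregular episode, each further one has $\gamma<1/N$ and thus $m>N$. At most $K$ episodes can be longer than $N$. So there are at most $2K$ irregular episodes.

Let $x_\kappa=\max(u_\kappa-\lambda^*,1/N)$ for open types and $x_\kappa=1/N$ for closed types. Let $\Psi$ be the sum of the $K-1$ smallest numbers $\ln(Nx_\kappa)$. This potential is non-increasing and lies in $[0,(K-1)\ln N]$.

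In a regular episode, $w>\lambda^*\ge\ell$, so $\gamma$ is the largest $x_{\kappa'}$ among the other types. The value $x_\kappa$ starts as the largest of all and falls to $z<\gamma$. By (9), $\Psi$ falls by at least $\ln(\gamma/z)\ge\ln(s/(mz))$.

By (9) we also have $z\le\gamma/2$. The values $z_1,z_2,\dots$ in the regular episodes of one type therefore at least halve each time. Append a zero to this sequence. For every level $y\in(z_{i+1},z_i)$, at least $m_i$ ages satisfy $f_\kappa(j)-\lambda^*\ge y$. Integrating over $y$ gives
$$\sum_im_iz_i\le2\sum_im_i(z_i-z_{i+1})\le2\sum_j(f_\kappa(j)-\lambda^*)^+\le2.$$

If there are $n\ge1$ regular episodes in all, their products $mz$ thus sum to at most $2K$. Jensen's inequality gives
$$n\ln\frac{sn}{2K}\le(K-1)\ln N.\tag{10}$$
In particular, $n\le K\max(e,\ln N)$. If $n\ge(K-1)\ln N/(2\ln\ln N)$, then $sn/(2K)\ge(\ln N)^{2-o(1)}$. So (10) implies, in every case,
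$$n\le\Big(\frac12+o(1)\Big)(K-1)\frac{\ln N}{\ln\ln N}.$$
Finally, $\mathcal L(t)\le n+2K+K(s+2)+1$, and $s=o(\ln N/\ln\ln N)$. This proves Theorem 4(ii). □

## E. Regret Analysis of Algorithm 3

Here $\sigma=0$, so the envelope dominates the true profile and never increases over time.

**Lemma 3 (Optimistic Cycles)** *Fix $A\in[M]$ and an integer $C\ge1$. Consider calls to $\mathtt{Cycle}$, possibly separated by other pulls. Suppose each starts with a cap $a\le A$ such that $v(a)\ge\lambda_A$ and*
$$U_\kappa(j)\le\phi_\kappa(j):=\max\big(\lambda_A,f_\kappa(\lceil j/C\rceil)\big)\quad\text{for all }\kappa\text{ and }j\le a.\tag{11}$$
*Then their total loss, measured against $\lambda_A$, is at most $(C+1)K$. An unfinished last cycle adds at most $2$.*

*Proof.* Write $\lambda=\lambda_A$ and define
$$P=\sum_\kappa\sum_{j\le A}\big(\min(U_\kappa(j),\phi_\kappa(j))-\lambda\big)^+.$$
This potential never increases. Lemma 1(a), applied with maximum life $A$, gives $P\le CK$.

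Consider a cycle with type $\kappa$, index $v$, planned length $m$ and actual length $m'$. Let $U$ be the envelope at its start. Since $c_\kappa=\sum_{j\le m}(U_\kappa(j)-v)$ and $v\ge\lambda$, its loss against $\lambda$ is at most
$$\sum_{j\le m'}(U_\kappa(j)-f_\kappa(j))+\sum_{m'<j\le m}(U_\kappa(j)-v).$$
By (3) and (11), the term of $P$ at each age $j\le m$ starts at $U_\kappa(j)-\lambda$. For $j\le m'$, it ends at $(f_\kappa(j)-\lambda)^+$. For $m'<j\le m$, it ends at no more than $v-\lambda$, because the cycle stopped early. Moreover, $f_\kappa(j)\ge v\ge\lambda$ for $j<m'$. The loss is therefore at most the decrease in $P$ plus $(\lambda-f_\kappa(m'))^+$.

If this last term is positive, $m'$ is the first age at which $f_\kappa$ is below $\lambda$. By (3), every later cycle of this type has planned length below $m'$. So the term is positive at most once per type, and it is at most $1$.

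An unfinished cycle loses at most its creation cost plus $1$ for its last pull. □

**Lemma 4 (Scouting)** *If $\ell\le\lambda^*$, then $\mathtt{Scout}(n,\ell)$, or any initial part of it, loses at most $2K+(\lambda^*-\ell)(Kn^2+2^n)$. On completion,*
$$U_\kappa(j)\le\max\big(\ell,f_\kappa(\lceil j/2\rceil)\big)\quad\text{for all }\kappa\text{ and }j\le\min(2^n,M).$$

*Proof.* Each earlier type rules out at most $n^2$ offsets, so the timetable has at most $Kn^2+2^n$ slots. No slot is skipped while a scout is active. Inspections therefore occur at the intended ages, and no active scout exceeds age $M$.

Each scout pays one creation cost and shows at most one gross reward below $\ell$. Every other gross reward is within $\lambda^*-\ell$ of $\lambda^*$ or above it. This proves the loss bound.

Given $j$, the largest scheduled age $p\le j$ satisfies $p\ge\lceil j/2\rceil$. Either the scout was inspected at age $p$, or it had already shown a reward below $\ell$. □

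### E.1. Proof of Theorem 4(iii)

**The stages.** We show by induction that each stage starts with $\ell\le\lambda_A$ and $(\lambda^*-\ell)n^2\le64$. This holds in the first stage.

Since $2^n\le2^{n^*}=\mathcal O(K)$, Lemma 4 bounds the scouting loss by $\mathcal O(K)$. It also gives (11) with $C=2$. If $A=M$, Lemma 3 bounds all remaining loss by $3K+2$.

The cycles in step 3 last at most $2KA$ rounds. By Lemmas 3 and 1(b), they lose at most $5K+2$. On completion, their average satisfies
$$\lambda^*-4/A\le\lambda_A-3/A\le\ell\le\lambda_A.$$
The next value of $n$ has $n^2\le A$, and the next cap is larger. This completes the induction.

Every stage that completes step 3 has $2^n<M$, $K2^n\le T$ and $2^n<8K$. Until it reaches $n^*$, the sequence of values of $n$ is $8,16,256,2^{128},\dots$. Hence there are $\mathcal O(\log^*\min(K,N))$ stages, each losing $\mathcal O(K)$. It remains to show that the final phase loses $\mathcal O(K)$.

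**Optimism in the final phase.** If $m^*\le a$, then $v(a)\ge\lambda^*$. Otherwise $j_{\kappa^*}\le t+1\le m^*$, and Lemma 1(b) gives $U_{\kappa^*}(j_{\kappa^*})\ge\lambda^*$. Thus every recall has $U_\kappa(j_\kappa)\ge\lambda^*$, and every cycle has $v(a)\ge\lambda^*$.

Let $L_t$ be the loss of the first $t$ rounds of the phase. All arms pulled in the phase were created in it, so $L_t\ge0$. A sweep starting at time $t$ therefore uses the threshold $\ell=\lambda^*-L_t/t\le\lambda^*$.

**Accuracy of the envelope.** An action begun at time $t\ge K$ lasts at most $t$ rounds. So the starting times of the sweeps satisfy
$$4K\le t_1<8K,\qquad 2t_i\le t_{i+1}<4t_i.$$
We claim that every cycle in the phase satisfies (11) with $A=M$ and $C=6$. For $j\le8K$, this follows from the last call to $\mathtt{Scout}$.

For $8K<j\le a$, take the last sweep with $t_i<j$. Then $j\le4t_i$, since either $j\le t_{i+1}$ or the next sweep is not yet due. At its turn in sweep $i$, scout $\kappa$ had an age $p$ with $t_i-K\le p\le t_i+1$. Hence $j/6\le3t_i/4\le p\le j$. Either the scout was pulled, or $U_\kappa(p)<\ell\le\lambda^*$. Both cases give the claim.

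**Total loss.** By Lemma 3, the cycles lose at most $7K+2$. The $K$ rounds that create the scouts lose at most $K$. Split the loss of each later scout pull as
$$(\lambda^*-U_\kappa(j_\kappa))+(U_\kappa(j_\kappa)-f_\kappa(j_\kappa)),$$
with $U$ evaluated before the pull. The envelope is at most the scout's previous gross reward, so the second terms telescope to at most $1$ per scout. The first term is nonpositive in a recall, and at most $L_{t_i}/t_i$ in sweep $i$.

Let $L^{\max}$ be the maximum of $L_t$ within the horizon. Since $\sum_iK/t_i\le1/2$,
$$L^{\max}\le9K+2+\tfrac12L^{\max}.$$
Thus $L^{\max}\le18K+4$. □

## F. Proof of Theorem 5

The lower bound holds because zero noise is $\sigma$-sub-Gaussian. For the upper bound, work on the clean event of §C. Its failure adds at most $1$ to the expected loss. For $\Pi_{\rm com}$, the result follows from (8) and Theorem 3.

For the other classes, let $\pi$ be Algorithm 2 or 3, and let $B$ be its loss bound from Theorem 4. By Theorems 1 and 2 and (4), $B+K=\mathcal O(\mathcal R_0(\mathcal P))$. We use three steps, which preserve the no-recall property.

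**Step 1.** Run $\pi$ for $T_0=\min(T,KM)$ rounds, reporting stored values to it in place of the observations. When a pair $(\kappa,j)$ is first pulled, project its observed gross reward onto an interval and store the result. The interval is $[c_\kappa,1]$ if $j=1$. Otherwise it consists of the values in $[0,1]$ that keep the stored profile non-increasing.

By induction, the interval's upper endpoint is at least $f_\kappa(j)-\varepsilon$ and its lower endpoint is at most $f_\kappa(j)+\varepsilon$. Every stored value is therefore within $\varepsilon$ of the truth. For the analysis, fill in the unsampled pairs by applying the same rule to their true values, in increasing order of age.

This produces a valid instance within $\varepsilon$ of the true one. Since $\pi$ is deterministic, it would have made the same pulls on that instance without noise. Step 1 thus loses at most $B+2\varepsilon T_0$. The average reported net reward $\tilde\ell$ satisfies
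$$\lambda^*-\varepsilon-B/T_0\le\tilde\ell\le\lambda^*+\varepsilon.$$

**Step 2.** If rounds remain, then $T_0=KM$. For each type, pull a new arm until it shows a gross reward below $\tilde\ell-2\varepsilon$ or reaches age $M$. Let $b_\kappa$ be its last age.

Every pull before the last has mean gross reward at least $\lambda^*-B/T_0-4\varepsilon$. This step therefore loses at most $B+4\varepsilon KM+2K$. If $b_\kappa<M$, then $f_\kappa(b_\kappa)<\lambda^*$. Lemma 1(b) thus gives $m^*\le b_{\kappa^*}$.

**Step 3.** Run Algorithm 1 with its maximization restricted to $m\le b_\kappa$. The index is still at least $\lambda^*$. No episode is shortened and no age is new, so the argument of §C bounds the loss by $4\varepsilon\sqrt{KMT}+1$.

Since $T_0\le\sqrt{KMT}$, the expected loss over all three steps is at most $2B+2K+2+10\varepsilon\sqrt{KMT}$. The theorem follows from (1). □
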